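# Necessary and Sufficient Conditions for Uniform Convergence of Q-Learning on Refining Grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** Q-Learning is applied to a discounted problem with compact state and decision spaces and weakly continuous dynamics, on a grid whose mesh tends to zero during learning. The samples may come from a simulator or from one trajectory, under any exploration that visits every cell infinitely often. The learning rates are any deterministic, non-summable function of the update count. The rewards are bounded up to an additive i.i.d. integrable noise.

It is shown that the estimates converge uniformly to the optimal Q values, almost surely, if two series formed from the rates, the numbers of cells and the noise law are finite. The condition is also necessary if the targets have variance bounded below and the number of cells grows by a bounded factor inside each block of unit total learning rate. For off-line sweeps with bounded rewards and regular rates, pointwise convergence requires no limit on the growth of the state grid. For slowly varying rates, a subcritical state grid and a critically growing decision grid, the sweeps converge to the solution of a different, explicit Bellman equation.

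**Keywords:** Q-Learning, discretization, learning rates, almost sure convergence, Markov decision problems, large deviations.

## 1. INTRODUCTION

Theorem 5 of the source paper [S] states that discretized Q-Learning converges almost surely to the optimal Q values of a continuous problem. It assumes Lipschitz data, bounded rewards, square-summable learning rates and off-line sampling. Its proof fixes the grid first and then lets the number of iterations grow. The on-line case is left open there.

Kara, Saldi and Yüksel (2023) treat weakly continuous models and a single trajectory. Their grid is fixed during learning and their state process is ergodic, as in the later work of Biçer, Kara and Yüksel (2025) and Kara (2026). Carden (2014) and Shah and Xie (2018) reach a prescribed accuracy with kernel and nearest neighbor methods.

For finite problems with synchronous updates, the bounds of Wainwright (2019) show that the learning rate times the logarithm of the table size controls the noise. In stochastic approximation with bounded noise, square summability can be relaxed to $\sum_l e^{-\varepsilon/\alpha_l}<\infty$ for all $\varepsilon>0$ (Benaïm, 1999). All of these are sufficient conditions. Necessary and sufficient conditions on the realized noise path are also known (Wang, Chong and Kulkarni, 1996), but they do not identify the admissible rates and grids.

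This paper identifies them. Theorem 5, the main result, is an exact criterion for uniform convergence in a single run, under a lower bound on the variance and a regularity condition on the grid or the rates. The criterion is the same off-line and on-line, and requires no ergodicity, mixing or Lipschitz continuity. Theorems 6 and 7 describe off-line sweeps in two regimes that the criterion excludes.

## 2. MARKOV DECISION PROBLEMS AND Q-LEARNING

Let $S$ be the state set, $U(x)\subset U$ the decisions allowed at $x$, and $\Gamma=\{(x,u):u\in U(x)\}$. A trial at $z=(x,u)$ produces a next state $y$ and a reward $r=g+\zeta$. The law of $(g,y)$ depends on $z$. The noise $\zeta$ is independent of $(g,y)$ and has a fixed law with $E|\zeta|<\infty$ and $E\zeta=0$. The case $\zeta=0$ is allowed.

Write $MQ(x)=\max_{u\in U(x)}Q(x,u)$. For a discount factor $0<\gamma<1$, the optimal values solve

$$Q^*(z)=E_z[g+\gamma V^*(y)],\qquad V^*=MQ^*.\tag{1}$$

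After each trial, Q-Learning moves its estimate at $z$ towards $r+\gamma MQ(y)$. The classical result, recalled only for comparison, is the following.

**Theorem 1** (Watkins and Dayan, 1992): Let $\Gamma$ be finite. The estimates converge to $Q^*$ almost surely under two conditions.

**A.1:** The successive rates $\alpha_l\in[0,1)$ used at each pair satisfy $\sum\alpha_l=\infty$ and $\sum\alpha_l^2<\infty$.

**A.2:** The rewards are bounded.

## 3. DISCRETIZATION PROCEDURE

Let $\mathcal P_1,\mathcal P_2,\dots$ be deterministic finite partitions of $\Gamma$, each refining or equal to the preceding one. Their cells are Borel sets with Borel projections on $S$. Let $N_l$ be the number of cells of $\mathcal P_l$, and $G_l(z)$ the cell containing $z$.

The algorithm stores a table $Q_k$ and a level function $\ell_k$. Initially $\ell_0\equiv1$, and $Q_0$ is deterministic and constant on the cells of $\mathcal P_1$. Put $V_k=MQ_k$. At time $k$ a trial at $z_k$ gives $(r_k,y_k)$. With $l=\ell_k(z_k)$, set

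$$Q_{k+1}(z)=(1-\alpha_l)Q_k(z)+\alpha_l[r_k+\gamma V_k(y_k)],\qquad \ell_{k+1}(z)=l+1\tag{2}$$

for $z\in G_l(z_k)$, and change nothing elsewhere.

By induction, $Q_k$ and $\ell_k$ are constant on $G_{\ell_k(z)}(z)$ for every $z$. Thus a cell splits according to its own update count, and its parts inherit its value, as in the adaptive discretization of Sinclair, Banerjee and Yu (2019). If all the partitions are equal, (2) is ordinary Q-Learning on a fixed grid.

Let $\mathcal F_k$ be the history up to and including the choice of $z_k$. Given $\mathcal F_k$, the triple $(g_k,y_k,\zeta_k)$ has the law described in Section 2 at $z_k$. The choice of $z_k$ is otherwise arbitrary. Off-line it is a representative point of a cell. On-line it is $(y_{k-1},u_k)$, where $u_k$ may depend on the whole history.

The following assumptions are in force throughout.

**B.1:** $S$ and $U$ are compact metric spaces. The sets $U(x)$ are nonempty, compact and continuous in $x$ for the Hausdorff metric. The variable $g$ is uniformly bounded, and the law of $(g,y)$ is weakly continuous in $z$.

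**B.2:** The rates $\alpha_l\in[0,1]$ are deterministic and $\sum_l\alpha_l=\infty$.

**B.3:** Almost surely, every cell of every $\mathcal P_l$ contains $z_k$ for infinitely many $k$.

The compactness and Lipschitz assumptions of [S] imply B.1. Under B.1 the Bellman operator is a contraction on $C(\Gamma)$, so $Q^*$ is continuous. Let $\omega_l$ be its largest oscillation on a cell of $\mathcal P_l$, and let $\omega_\infty=\lim\omega_l$. By B.3 and induction on the level, $\min_z\ell_k(z)\to\infty$.

Two more assumptions are used only where stated.

**B.4:** The largest diameter of a cell of $\mathcal P_l$ tends to zero. In particular $\omega_\infty=0$.

**B.5:** $\inf_z\operatorname{Var}_z[r+\gamma V^*(y)]>0$, where an infinite variance is allowed.

Divide the levels $1,2,\dots$ into consecutive *blocks* $I_1,I_2,\dots$, closing each block as soon as the sum of its rates reaches 1. Then

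$$1\le\sum_{l\in I_j}\alpha_l<2.$$

Let $\underline N_j$ and $\overline N_j$ be the values of $N_l$ at the first and last levels of $I_j$. For $0<\varepsilon<1$ define

$$m_j(\varepsilon)=\min\Big\{|J|:\ J\subset I_j,\ \sum_{l\in J}\alpha_l\ge\varepsilon\Big\}.\tag{3}$$

This is the smallest number of samples in the block that together carry weight $\varepsilon$. For a sequence $(\nu_j)$, consider the following conditions, in which the $\zeta_l$ are independent copies of $\zeta$.

**C.1:** $\displaystyle\sum_j\nu_j\,e^{-m_j(\varepsilon)}<\infty$ for every $\varepsilon\in(0,1)$.

**C.2:** $\displaystyle\sum_j\nu_j\,P\Big\{\Big|\sum_{l\in I_j}\alpha_l\zeta_l\Big|>\varepsilon\Big\}<\infty$ for every $\varepsilon\in(0,1)$.

Condition C.2 holds trivially when $\zeta=0$.

## 4. CONVERGENCE ANALYSIS

Norms without a subscript are supremum norms. A *node* is a pair $(l,G)$ with $G\in\mathcal P_l$. Each node is updated exactly once, at an almost surely finite stopping time, and distinct nodes are updated at distinct times.

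Let $\tau=\tau_l(z)$ be the update time of $(l,G_l(z))$, and put

$$\xi_l(z)=g_\tau+\gamma V^*(y_\tau)-Q^*(z_\tau),\qquad \zeta_l(z)=\zeta_\tau,\qquad e_l(z)=\xi_l(z)+\zeta_l(z).$$

For fixed $z$ the times $\tau_l(z)$ increase. The $\xi_l(z)$ are martingale differences along these times, bounded by a constant $K$.

The following *product rule* will be used. Give each of finitely many nodes a bounded $\mathcal F_{\tau+1}$-measurable factor with conditional mean 1 given $\mathcal F_\tau$, where $\tau$ is its update time. Then the product of the factors has mean 1. Indeed, at most one factor is revealed at each time, so the product of the revealed factors is a bounded martingale. Taking factors $1\{\zeta_\tau\in A\}/P\{\zeta\in A\}$ shows that the variables $\zeta_\tau$ of all the nodes are i.i.d.

For $v=\xi$, $\zeta$ or $e$, define

$$D_j(v)=\max_z\ \max_{l\in I_j}\Big|\sum_{i\in I_j,\ i\le l}\alpha_i v_i(z)\Big|.$$

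Given a continuous function $V$, let $X_k$ be the table computed by (2) from $X_0=Q_0$ and the same samples, with $V$ in place of $V_k$. This comparison is due to Szepesvári and Littman (1999). The values at $z$ while $z$ is at level $l$ are denoted by $X^{(l)}(z)$ and $Q^{(l)}(z)$.

**Theorem 2:** The following statements hold on almost every path.

(a) $\limsup\|Q_k-X_k\|\le\gamma\limsup\|V_k-V\|$. If $\sup_k\|X_k\|<\infty$, then also

$$\limsup\|Q_k-X_k\|\le\frac{\gamma}{1-\gamma}\limsup\|MX_k-V\|.\tag{4}$$

(b) If $D_j(e)\to0$, then $\limsup\|Q_k-Q^*\|\le\omega_\infty/(1-\gamma)$.

(c) If $\omega_\infty=0$ and $\|Q_k-Q^*\|\to0$, then $D_j(e)\to0$.

**Proof:** (a) An update replaces a value of $\Delta_k=Q_k-X_k$ by a convex combination of itself and $\gamma(V_k-V)(y_k)$. Suppose $\|V_k-V\|\le b$ for $k\ge k_0$. No level exceeds $k_0+1$ at time $k_0$, so

$$\|\Delta_k\|\le\gamma b+\|\Delta_{k_0}\|\prod_{k_0<l<\min\ell_k}(1-\alpha_l).$$

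The product tends to zero, which proves the first assertion.

Next, $\|V_k-V\|\le\|\Delta_k\|+\|MX_k-V\|$. If the last term is bounded by $b$, induction gives $\|\Delta_k\|\le\gamma b/(1-\gamma)$. Thus $\limsup\|\Delta_k\|$ is finite, and (4) follows from the first assertion.

(b) Take $V=V^*$ and $a_l=X^{(l)}-Q^*$. Then

$$a_{l+1}=(1-\alpha_l)a_l+\alpha_l(b_l+e_l),\qquad \|b_l\|\le\omega_l,\tag{5}$$

where $b_l(z)=Q^*(z_{\tau_l(z)})-Q^*(z)$. The part of $a_l$ generated by $a_1$ and $(b_l)$ has upper limit at most $\omega_\infty$ in norm. Let $a'_l$ be the part generated by $(e_l)$.

In a block starting at $l_j$, put $s_l=\sum_{l_j\le i<l}\alpha_ie_i$. Then

$$a'_{l+1}-s_{l+1}=(1-\alpha_l)(a'_l-s_l)-\alpha_ls_l,$$

and hence, for $l\in I_j$,

$$\|a'_{l+1}\|\le\|a'_{l_j}\|\prod_{i=l_j}^{l}(1-\alpha_i)+2D_j(e).\tag{6}$$

Over a full block the product is at most $\exp(-1)$, so $\|a'_l\|\to0$. Therefore $X_k$ is bounded and $\limsup\|X_k-Q^*\|\le\omega_\infty$. Now apply (4).

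(c) By (a), $\|X_k-Q^*\|\to0$. Every value $X^{(l)}(z)$ equals $X_k(z)$ for some $k\ge l-1$, so $\|a_l\|\to0$. Summing (5) gives

$$s_{l+1}=a_{l+1}-a_{l_j}+\sum_{i=l_j}^{l}\alpha_i(a_i-b_i),$$

which tends to zero uniformly. Q.E.D.

Let $\bar\alpha_j$ be the largest rate in $I_j$, and set

$$\eta_j=K\sqrt{2\bar\alpha_j}+\max_{J\subset I_j}E\Big|\sum_{l\in J}\alpha_l\zeta_l\Big|.$$

Truncation at height $T$ bounds the last term by $T\sqrt{2\bar\alpha_j}+4E[|\zeta|;|\zeta|>T]$. Consequently

$$\alpha_l\to0\quad\Longrightarrow\quad\eta_j\to0.\tag{7}$$

The use of blocks below follows Prokhorov's approach to the strong law of large numbers. Treating the largest weights separately is the device used for Rademacher sums by Montgomery-Smith (1990).

**Theorem 3:** If C.1 and C.2 hold for $\nu_j=\overline N_j$, then almost surely

$$\limsup_{k\to\infty}\|Q_k-Q^*\|\le\frac{\omega_\infty}{1-\gamma}.\tag{8}$$

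**Proof:** By C.1, $m_j(\varepsilon)\to\infty$ for every $\varepsilon$. In particular $\alpha_l\to0$.

Fix $\varepsilon$ and a block with $m=m_j(\varepsilon)\ge2$. Its $m-1$ largest rates have sum less than $\varepsilon$, so they contribute at most $K\varepsilon$ to $D_j(\xi)$. Each remaining rate is at most $\varepsilon/(m-1)\le2\varepsilon/m$. The squares of the remaining rates therefore have sum at most $4\varepsilon/m$.

For fixed $z$, the maximal Azuma–Hoeffding inequality shows that some partial sum over the remaining levels exceeds $3K\sqrt\varepsilon$ in absolute value with probability at most $2e^{-m}$. Points in the same cell at the last level of $I_j$ have the same sums. Hence

$$P\{D_j(\xi)>K\varepsilon+3K\sqrt\varepsilon\}\le2\overline N_je^{-m_j(\varepsilon)}.$$

By the Borel–Cantelli lemma, C.1 alone gives $D_j(\xi)\to0$ almost surely.

By (7) and Ottaviani's inequality, for large $j$,

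$$P\{D_j(\zeta)>2\varepsilon\}\le2\overline N_j\,P\Big\{\Big|\sum_{l\in I_j}\alpha_l\zeta_l\Big|>\varepsilon\Big\}.$$

Thus C.2 gives $D_j(\zeta)\to0$ almost surely, and Theorem 2(b) applies. Q.E.D.

For the converse, the errors in different cells cannot be treated as independent, since the exploration may react to all of them. The product rule takes the place of independence.

**Theorem 4:** Suppose that B.4 and B.5 hold and that $P\{\|Q_k-Q^*\|\to0\}>0$. Then C.1 holds for $\nu_j=\underline N_j$. If moreover $\sup_j\overline N_j/\underline N_j<\infty$, then C.1 and C.2 hold for $\nu_j=\overline N_j$.

**Proof:** There is a $\rho\in(0,1)$ such that, at every node,

$$P\{e_l(z)>\rho\mid\mathcal F_{\tau_l(z)}\}\ge\rho.\tag{9}$$

If $\zeta\ne0$, this follows by choosing $a>0$ with $P\{\zeta>2a\}>0$, because a centered variable bounded by $K$ exceeds $-a$ with probability at least $a/(K+a)$. If $\zeta=0$, it follows from B.5, $|\xi|\le K$ and $E\xi^+\ge E\xi^2/(2K)$.

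By Theorem 2(c),

$$P\{D_j(e)\to0\}>0.\tag{10}$$

*Step 1: the rates tend to zero.* Suppose $\alpha_l\ge a>0$ infinitely often, and fix $z$. By (9) and Lévy's conditional Borel–Cantelli lemma, almost surely $\alpha_le_l(z)>a\rho$ infinitely often. Then $D_j(e)\ge a\rho/2$ infinitely often, contrary to (10). So (7) applies.

*Step 2: a change of measure.* Fix $\varepsilon$, write $m_j=m_j(\varepsilon)$, and let $J_j$ attain the minimum in (3). Define

$$L_j(z)=\prod_{l\in J_j}\frac{1\{e_l(z)>\rho\}}{P\{e_l(z)>\rho\mid\mathcal F_{\tau_l(z)}\}},\qquad W_j(z)=\sum_{l\in I_j\setminus J_j}\alpha_le_l(z).$$

Let $\mathcal H_j=\mathcal F_{\tau_{l_j}(z)}$, where $l_j$ is the first level of $I_j$. Then $0\le L_j(z)\le\rho^{-m_j}$ and $E[L_j(z)\mid\mathcal H_j]=1$.

Under the probability measure with density $L_j(z)$, the law of $(\xi_l(z),\zeta_l(z))$ given $\mathcal F_{\tau_l(z)}$ is unchanged for $l\notin J_j$. This is because the density process has no factor at such a level. On these levels the $\xi_l(z)$ remain bounded martingale differences, and the $\zeta_l(z)$ remain independent copies of $\zeta$. Hence

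$$E[L_j(z)|W_j(z)|\mid\mathcal H_j]\le\eta_j.\tag{11}$$

Call $z$ *high* in block $j$ if $L_j(z)>0$ and $|W_j(z)|\le\rho\varepsilon/2$. If some point is high, then $D_j(e)\ge\rho\varepsilon/2$.

*Step 3: one point and many blocks.* For fixed $z$ and large $j$, (11) gives

$$P\{z\text{ is high in block }j\mid\mathcal H_j\}\ge\rho^{m_j}\Big(1-\frac{2\eta_j}{\rho\varepsilon}\Big)\ge\tfrac12\rho^{m_j}.$$

The event belongs to $\mathcal H_{j+1}$. Lévy's lemma and (10) therefore imply

$$\sum_j\rho^{m_j}<\infty.\tag{12}$$

*Step 4: one block and many points.* Choose one point in each of the $\underline N_j$ cells of $\mathcal P_{l_j}$. Within $I_j$, distinct chosen points use disjoint sets of nodes. The product rule gives $E[L_j(z)L_j(z')]=1$ for two such points. Thus $\sum_zL_j(z)$ has mean $\underline N_j$ and variance at most $\underline N_j\rho^{-m_j}$.

If no chosen point is high, then

$$\sum_zL_j(z)<\tfrac12\underline N_j\qquad\text{or}\qquad\sum_zL_j(z)\,1\{|W_j(z)|>\rho\varepsilon/2\}\ge\tfrac12\underline N_j.$$

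Chebyshev's inequality, Markov's inequality and (11) give

$$P\{\text{no chosen point is high}\}\le\frac{4}{\underline N_j\rho^{m_j}}+\frac{4\eta_j}{\rho\varepsilon}.$$

If $\underline N_j\rho^{m_j}$ were unbounded, the right side would tend to zero along a subsequence. High points would then occur in infinitely many blocks almost surely, contrary to (10). So this sequence is bounded, and (12) yields

$$\sum_j\underline N_j\,\rho^{2m_j(\varepsilon)}<\infty\qquad\text{for every }\varepsilon\in(0,1).$$

Take an integer $d\ge2\log(1/\rho)$. Among $m$ nonnegative numbers, the largest $\lceil m/d\rceil$ carry at least the fraction $1/d$ of the sum. Hence $m_j(\varepsilon/d)\le m_j(\varepsilon)/d+1$, and

$$\rho^{2m_j(\varepsilon/d)}\ge\rho^2e^{-m_j(\varepsilon)}.$$

This proves C.1 for $\underline N_j$.

*Step 5: the additive noise.* Let $\overline N_j/\underline N_j$ be bounded. Then C.1 holds for $\overline N_j$, and the proof of Theorem 3 gives $D_j(\xi)\to0$ almost surely. By (10), $D_j(\zeta)\to0$ with positive probability.

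The sums $\sum_{l\in I_j}\alpha_l\zeta_l(z)$, taken over all $j$ and all points chosen in Step 4, use disjoint sets of nodes. They are therefore independent. The second Borel–Cantelli lemma gives C.2 for $\underline N_j$, and hence for $\overline N_j$. Q.E.D.

The rates will be called *regular* if they are positive and, for some constant $\lambda$,

$$0\le\frac1{\alpha_{l+1}}-\frac1{\alpha_l}\le\lambda.\tag{13}$$

Examples are $l^{-a}$ with $0<a\le1$, and $(1+\log l)^{-a}$ with $a>0$. Since $\log(\alpha_l/\alpha_{l+1})\le\lambda\alpha_l$, regular rates change by a bounded factor over any range of levels with bounded total rate.

**Theorem 5:** Assume B.1–B.5. Whatever the rule for choosing the trials, off-line or on-line, the event $\{\|Q_k-Q^*\|\to0\}$ has probability zero or one in each of the following cases.

(a) Let $\sup_j\overline N_j/\underline N_j<\infty$. The probability is one if and only if C.1 and C.2 hold for $\nu_j=\overline N_j$.

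(b) Let $\zeta=0$ and let the rates be regular, with no restriction on the growth of $N_l$. The probability is one if and only if

$$\alpha_l\log(lN_l)\to0.\tag{14}$$

Case (a) allows arbitrary rates satisfying B.2, and arbitrarily large refinements between blocks.

**Proof:** Part (a) follows from Theorems 3 and 4. For (b), regularity gives $\bar\alpha_j\le e^{2\lambda}\bar\alpha_{j+1}$ and

$$\varepsilon/\bar\alpha_j\le m_j(\varepsilon)\le1+e^{2\lambda}\varepsilon/\bar\alpha_j.$$

If (14) holds, then $\log(j\overline N_j)=o(1/\bar\alpha_j)$. The terms of C.1 are eventually at most $j^{-2}$, and Theorem 3 gives almost sure convergence.

Conversely, let convergence have positive probability. By Theorem 4, $\sum_j\underline N_je^{-\delta/\bar\alpha_j}<\infty$ for every $\delta>0$. The terms tend to zero, so $\bar\alpha_j\log\underline N_j\to0$. The sequence $e^{-\delta/\bar\alpha_j}$ is nonincreasing and summable, so it is $o(1/j)$, and thus $\bar\alpha_j\log j\to0$.

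For $l\in I_j$, monotonicity gives $l\alpha_l\le2j$. Therefore

$$\alpha_l\log(lN_l)\le e^{2\lambda}\bar\alpha_{j+1}\log(2j\underline N_{j+1})+\alpha_l\log(1/\alpha_l)\to0.$$

Q.E.D.

Failure of uniform convergence might be caused by a small fraction of the cells, or it might affect every state. Both occur for *off-line sweeps*, defined as follows:

- $U(x)=U$ and $\zeta=0$.
- $\mathcal P_l$ is the product of a partition of $S$ into $n_l$ cells and a partition of $U$ into $p_l$ cells.
- For $l=1,2,\dots$ in turn, one trial is made at a fixed representative of each cell of $\mathcal P_l$, in a fixed order.

The samples of different nodes are now independent, and the tables are bounded by deterministic constants. During sweep $l$, the tables $Q_k$ and $X_k$ are uniformly within $O(\alpha_l)$ of $Q^{(l)}$ and $X^{(l)}$.

For $T>0$ and large $L$, let $L'$ be the largest level with $\sum_{L'\le l<L}\alpha_l\ge T$. The range $L'\le l<L$ is called the *$T$-window* of $L$. For fixed $T$, $L'\to\infty$ as $L\to\infty$.

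**Theorem 6:** Consider off-line sweeps with B.4 and regular rates. If $\alpha_l\log(lp_l)\to0$, then for every $z$, $Q_k(z)\to Q^*(z)$ almost surely, however fast $n_l$ grows.

**Proof:** Choose $b\ge1$ with $\gamma'=\gamma e^{1/b}<1$. For a large level $L$, put $q=b\log(Lp_L)$, and let $\|\cdot\|_q$ be the $L^q$ norm of a random variable. Fix $T$. Regularity gives $q\alpha_{L'}\to0$. The terms $o(1)$ below are uniform in $z$ and over the $T$-window, as $L\to\infty$.

Write $Q^{(l)}-Q^*=Y_l+\Delta_l$, where $Y_{L'}=0$ and $Y_{l+1}=(1-\alpha_l)Y_l+\alpha_l\xi_l$. The weights in $Y_l(z)$ are at most $\alpha_{L'}$ and have sum at most 1. Hoeffding's inequality gives

$$\|Y_l(z)\|_q=O(\sqrt{q\alpha_{L'}})=o(1).$$

If $y$ is the next state sampled at the node $(l,G_l(z))$, then

$$\Delta_{l+1}(z)=(1-\alpha_l)\Delta_l(z)+\alpha_l\big[\gamma(MQ^{(l)}-V^*)(y)+O(\alpha_l+\omega_l)\big].$$

Put $\delta_l=\sup_z\|\Delta_l(z)\|_q$. For fixed $x$, bounding a maximum of $p_l$ powers by their sum gives

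$$\|(MQ^{(l)}-V^*)(x)\|_q\le p_l^{1/q}(\delta_l+o(1))+\omega_l\le e^{1/b}\delta_l+o(1).$$

The same bound holds at $y$, because $y$ is independent of $Q^{(l)}$. Hence

$$\delta_{l+1}\le(1-(1-\gamma')\alpha_l)\delta_l+\alpha_l\,o(1).$$

It follows that $\delta_L\le K'e^{-(1-\gamma')T}+o(1)$, with $K'$ independent of $T$. Since $T$ is arbitrary, $\|Q^{(L)}(z)-Q^*(z)\|_q\to0$.

For every $\varepsilon>0$ and large $L$, Markov's inequality now gives

$$P\{|Q^{(L)}(z)-Q^*(z)|>\varepsilon\}\le e^{-2q}\le L^{-2}.$$

The Borel–Cantelli lemma completes the proof. Q.E.D.

The restriction on the decision grid cannot be dropped. For $c>0$ and a bounded random variable $Y$, define

$$\Phi_c(Y)=\inf_{t>0}\frac1t\Big[c+\int_0^tf(s)\,ds\Big],\qquad f(s)=\frac1s\log Ee^{sY},\quad f(0)=EY.\tag{15}$$

For an open set $O\subset U$, let $p_l(O)$ be the number of decision cells at level $l$ that meet $O$.

**Theorem 7:** Consider off-line sweeps with B.4 and regular rates satisfying $1/\alpha_{l+1}-1/\alpha_l\to0$. Suppose that

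$$\alpha_l\log(l\,n_l)\to0,\qquad\alpha_l\log p_l(O)\to c\in(0,\infty)$$

for every nonempty open $O\subset U$. Then the equation

$$V_c(x)=\max_{u\in U}\Phi_c\big(g+\gamma V_c(y)\big),\tag{16}$$

in which $(g,y)$ has its law at $(x,u)$, has a unique continuous solution, and $\|V_k-V_c\|\to0$ almost surely. For every $z$,

$$Q_k(z)\to E_z[g+\gamma V_c(y)]\quad\text{almost surely}.\tag{17}$$

If B.5 holds, then $V_c(x)>V^*(x)$ for every $x$.

**Proof:** *Step 1: the equation.* Let $V$ be continuous, and let $f_z$ be the function in (15) for $Y=g+\gamma V(y)$ at $z$. It is bounded, jointly continuous in $(z,s)$, and nondecreasing in $s$.

By monotonicity, restricting the infimum in (15) to $t\le T$ changes it by at most $c/T$. Values of $t$ near zero are irrelevant because $c/t\to\infty$. So $\Phi_c(g+\gamma V(y))$ is a uniform limit of continuous functions of $z$.

The functional $\Phi_c$ is monotone and commutes with the addition of constants. The right side of (16) therefore defines a $\gamma$-contraction of $C(S)$. Also $\Phi_c(Y)\ge EY$, with strict inequality if $Y$ is not constant, since then $f(s)>EY$ for $s>0$. Hence $V_c\ge V^*$, and B.5 makes the inequality strict everywhere.

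From now on take $V=V_c$ in the definition of $X_k$, and write $\phi(z)=\Phi_c(g+\gamma V_c(y))$. Thus $M\phi=V_c$.

*Step 2: large deviations of one entry.* Apart from a vanishing initial term, $X^{(L)}(z)$ is a sum of independent bounded targets with weights

$$w_l=\alpha_l\prod_{l<i<L}(1-\alpha_i).$$

The assumption on the rates gives $\log(\alpha_l/\alpha_{l+1})=o(\alpha_l)$. Uniformly on a $T$-window, it follows that $\alpha_l/\alpha_L\to1$ and

$$w_l/\alpha_L=\exp\Big(-\sum_{l<i<L}\alpha_i\Big)+o(1).$$

The total weight before the window, including the initial term, is at most $e^{-T}$.

Let $z_L\to z$. The representatives $z'$ used for $z_L$ in the window tend uniformly to $z$ by B.4. Level $l$ contributes $tw_lf_{z'}(tw_l/\alpha_L)$ to the left side below. Taking Riemann sums and then letting $T\to\infty$ gives, for every real $t$,

$$\alpha_L\log E\exp\big(tX^{(L)}(z_L)/\alpha_L\big)\to t\int_0^\infty e^{-v}f_z(te^{-v})\,dv=\int_0^tf_z(s)\,ds=:\Psi(t).$$

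Fix $\varepsilon>0$. Choose $t>0$ with $c+\Psi(t)<t(\phi(z)+\varepsilon/2)$. Chernoff's bound gives

$$\limsup\alpha_L\log P\{X^{(L)}(z_L)>\phi(z_L)+\varepsilon\}<-c.$$

The function $\Psi$ is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives, for every $a$,

$$\liminf\alpha_L\log P\{X^{(L)}(z_L)>a\}\ge-\inf_{v>a}\Psi^*(v),\qquad\Psi^*(v)=\sup_t\,[tv-\Psi(t)].$$

Here $\Psi^*(f_z(0))=0$. Also $\Psi^*(\phi(z))\le c$: for $t>0$ use (15), and for $t\le0$ use $\Psi(t)\ge tf_z(0)\ge t\phi(z)$. By convexity, $\Psi^*(v)<c$ for some $v>\phi(z)-\varepsilon/2$.

These arguments apply along every subsequence on which $z_L$ converges. By compactness there is a $\kappa>0$ such that, for all large $L$ and all $z$,

$$P\{X^{(L)}(z)>\phi(z)+\varepsilon\}\le e^{-(c+\kappa)/\alpha_L},\tag{18}$$

$$P\{X^{(L)}(z)>\phi(z)-\varepsilon\}\ge e^{-(c-\kappa)/\alpha_L}.\tag{19}$$

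*Step 3: the maximum over decisions.* For large $L$, $n_Lp_Le^{-(c+\kappa)/\alpha_L}\le L^{-2}$. Apply (18) at one point of each cell. The Borel–Cantelli lemma and uniform continuity of $\phi$ give $MX^{(L)}\le V_c+2\varepsilon$ on $S$ eventually, almost surely.

For the lower bound, cover $U$ by finitely many nonempty open sets on each of which $\phi(x,\cdot)$ oscillates by at most $\varepsilon$, for every $x$. Choose $T$ so that the contribution to $X^{(L)}$ from before the $T$-window is at most $\varepsilon$ in absolute value.

Take one point $x$ in each state cell of level $L$, and a member $O$ of the cover containing a maximizer of $\phi(x,\cdot)$. Choose a decision $u\in O$ in each of the $p_{L'}(O)$ cells of level $L'$ that meet $O$. The window contributions to the entries $X^{(L)}(x,u)$ use disjoint sets of nodes, so they are independent. By (19), each exceeds $\phi(x,u)-2\varepsilon$ with probability at least $e^{-(c-\kappa)/\alpha_L}$.

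Since $\alpha_L\log p_{L'}(O)\to c$, it follows for large $L$ that

$$P\{MX^{(L)}(x)<V_c(x)-4\varepsilon\}\le\exp\big(-e^{\kappa/(2\alpha_L)}\big)\le e^{-\kappa/(2\alpha_L)}.$$

Multiplied by $n_L$, this is eventually at most $L^{-2}$. Uniform continuity of $V_c$ gives $MX^{(L)}\ge V_c-5\varepsilon$ on $S$ eventually, almost surely.

*Step 4: return to Q-Learning.* Step 3 shows that $\|MX_k-V_c\|\to0$. By (4), $\|Q_k-X_k\|\to0$, and hence $\|V_k-V_c\|\to0$.

Finally, $m_j(\varepsilon)\ge\varepsilon/\bar\alpha_j$ and $\alpha_l\log l\to0$, so C.1 holds with $\nu_j=1$. Apply the bounded-noise estimate in the proof of Theorem 3, and then (5)–(6), at the single point $z$ with $V_c$ in place of $V^*$. They give $X_k(z)\to E_z[g+\gamma V_c(y)]$ almost surely, which proves (17). Q.E.D.

## 5. DISCUSSIONS

The Cauchy–Schwarz inequality gives

$$e^{-m_j(\varepsilon)}\le\frac1{m_j(\varepsilon)}\le\varepsilon^{-2}\sum_{l\in I_j}\alpha_l^2.$$

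So A.1 implies C.1 on a fixed grid. For rates determined by the update count, (8) then yields the iterated limit asserted in [S], uniformly on $\Gamma$ and also on-line. The perceptual aliasing discussed in [S] enters only through the term $b_l$ in (5), which refinement sends to zero. On a fixed grid, (8) bounds the error but does not assert that the table converges.

Condition C.1 is strictly weaker than the known sufficient condition $\sum_le^{-\varepsilon/\alpha_l}<\infty$. For large $j$, let block $j$ consist of one rate $1/\log\log j$ followed by rates $1/j$. Then that series diverges, and so does $\sum\alpha_l^a$ for every $a>0$. Yet $m_j(\varepsilon)\ge\varepsilon j/2$ eventually. With $\zeta=0$ and B.4, uniform convergence holds whenever $\log\overline N_j=o(j)$.

Heavy tails restrict the grid much more. Let $\zeta$ be symmetric stable with index $\beta\in(1,2)$. The block sum in C.2 has the law of $(\sum_{I_j}\alpha_l^\beta)^{1/\beta}\zeta$, and Hölder's inequality gives $e^{-m_j(\varepsilon)}\le\varepsilon^{-\beta}\sum_{I_j}\alpha_l^\beta$. The criterion of Theorem 5(a) therefore becomes

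$$\sum_lN_l\,\alpha_l^\beta<\infty.$$

With $\alpha_l=1/l$ and $N_l$ of order $l^a$, convergence holds exactly when $a<\beta-1$. With the same rates and $\zeta=0$, Theorem 5(b) allows every grid with $\log N_l=o(l)$.

The excess $V_c-V^*$ is the maximization bias noted by Thrun and Schwartz (1993), and Theorem 7 gives its exact value in the critical regime. An example of this regime is $\alpha_l=l^{-a}$ with $0<a<1$, polynomially many state cells, and dyadic decision grids on $[0,1]$ with $\log p_l\sim cl^a$. The balance between the number of entries and their large deviations is that of the random energy model (Derrida, 1981). The functional (15) is an exponentially weighted analogue of the entropic value-at-risk (Ahmadi-Javid, 2012).

Random learning rates and unbounded noise whose law depends on the state are not covered. The critical limit under on-line exploration is not determined here.

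## REFERENCES

[S] The source paper: an IFAC proceedings paper on the convergence of the discretization procedure in Q-Learning, Theorem 5 and Section 5.

Ahmadi-Javid, A. (2012). Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.*, 155.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Biçer, O., A. D. Kara and S. Yüksel (2025). Quantizer design for finite model approximations, model learning, and quantized Q-learning for MDPs with unbounded spaces. arXiv:2510.04355.

Carden, S. (2014). Convergence of a Q-learning variant for continuous states and actions. *J. Artificial Intelligence Research*, 49.

Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24.

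Kara, A. D. (2026). Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151.

Kara, A. D., N. Saldi and S. Yüksel (2023). Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *J. Machine Learning Research*, 24.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109.

Shah, D. and Q. Xie (2018). Q-learning with nearest neighbors. *NeurIPS*.

Sinclair, S. R., S. Banerjee and C. L. Yu (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151.

Szepesvári, C. and M. L. Littman (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11.

Thrun, S. and A. Schwartz (1993). Issues in using function approximation for reinforcement learning. *Proc. Connectionist Models Summer School*.

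Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

Wang, I-J., E. K. P. Chong and S. R. Kulkarni (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.*, 28.

Watkins, C. J. C. H. and P. Dayan (1992). Q-learning. *Machine Learning*, 8.
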